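# Strategically Acquiring Resources While Watching the Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agents who compete for a divisible resource under linear price impact, hold private information, and may revise their trades after every price they see. Existence of equilibrium in this setting has been open even for two agents. For Gaussian priors and concave quadratic values, we prove that there is an equilibrium in which each agent follows an affine rule and adds an independent Gaussian bluff. The result allows any number of agents, any horizon, arbitrarily correlated signals and hard targets, and needs no symmetry, smallness or added trading cost. It has one structural hypothesis, which we show cannot be dropped. Bluffing is unavoidable: when exogenous demand is sufficiently persistent and many uninformed agents compete, there is no deterministic equilibrium of any functional form. Finally, for cost-minimizing agents facing unpredictable exogenous demand, we determine the exact price of anarchy over all priors and all adaptive equilibria. It is below 2, and learners who know neither the prior nor the impact coefficients obtain the same guarantee.

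## 1 Introduction

Suppose several funds must each buy a block of the same stock before the close, and none knows what the others need. A rise in the morning price may be noise, or it may be the first trace of a large buyer. A fund that suspects a large buyer will buy early. But then a rival can provoke that reaction with a purchase of its own and sell into it. Once agents watch the price, their trades carry information and can be used to mislead.

Most of the theory avoids this difficulty by having agents commit to a schedule. Hossain et al. (2026) give a general Bayesian model of that kind. They show that its equilibrium is unique, deterministic and learnable, and they leave strategies that react to other agents for future work. Campbell and Nutz (2025) rule out randomization when traders cannot see each other's impact, and propose studying what happens when they can. Moallemi, Park and Van Roy (2012) do study a trader with a private target and an arbitrageur who learns from prices. They compute equilibria numerically and leave existence open.

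The obstacle is that an agent's problem need not be concave once her rivals react. If they react strongly, she can earn unbounded profit by manipulating them, so monotonicity arguments are unavailable. Our proof uses this obstacle as a source of compactness: the reactions that *cannot* be manipulated form a compact set.

**Table 1: Comparison with earlier execution games.**

| | Agents | React to rivals | Private information | Result |
|---|---|---|---|---|
| Hossain et al. (2026) | Any number | No | Arbitrary | Unique, deterministic equilibrium |
| Campbell and Nutz (2025) | Any number | No | None | No randomization |
| Micheli et al. (2023) | Any number | Yes | None | Existence for small impact |
| Moallemi et al. (2012) | Two | Yes | One Gaussian target | Numerical, existence open |
| Qureshi and Blanchet (2026) | Two, with two free dates | Yes | Independent inventories | Explicit equilibria |
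| **This paper** | Any number | Yes | Gaussian, arbitrarily correlated | Existence, necessity of bluffing |

### 1.1 Our Contribution

- Section 2 defines the adaptive game. Signals may arrive over time, and impact may be transient.
- Section 3 proves existence (Theorem 1). This covers every two-agent instance, every instance in which all agents have targets with a common deadline, every instance without hard targets, and every instance with strictly concave values. A three-agent example shows the limit of the result.
- Section 3 also shows that persistent exogenous demand forces randomization (Theorem 2), although committed agents never randomize.
- Section 4 drops the Gaussian assumption. It gives the exact price of anarchy for cost-minimizing agents (Theorem 3) and a learning rule that uses only observed prices.

### 1.2 Additional Related Work

Micheli et al. (2023) and Fiechtner and Blanchet (2026) construct closed-loop equilibria in continuous-time models driven by public signals. Babichenko (2026) characterizes linear equilibria of Gaussian games with dispersed information as fixed points. In the tradition of Kyle (1985), prices are conditional expectations instead of a mechanical function of demand. For that model see Foster and Viswanathan (1996), Lambert et al. (2018) and Choi and Larsen (2026).

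Gaussian randomization appears in Huddart et al. (2001) and Yang and Zhu (2020), where an informed trader conceals her information. The agents in Theorem 2 start with nothing to conceal, and are closer to the uninformed manipulator of Allen and Gale (1992). Absence of profitable round trips was studied as a condition on impact models by Huberman and Stanzl (2004). Here it arises as an equilibrium condition on the rivals' strategies.

We borrow two devices from control theory: removing one's own effect from the observations (Ben-Tal et al., 2006) and optimizing over second moments (Gattami, 2010). The efficiency bound is a fixed-deviation argument in the style of Roughgarden (2015). Its matching instances are discrete versions of the committed equilibria of Carlin et al. (2007) and Chriss (2024), in which the limiting factor 2 can already be seen.

## 2 Model

**Preliminaries.** There are $n$ agents and $T$ steps. Agent $i$ trades $h_i\in\mathbb R^T$, where positive entries are purchases. Exogenous demand is $s\in\mathbb R^T$, and total demand is $D=\sum_i h_i+s$. We write $e_t$ for the unit vectors, $|\cdot|$ for the Euclidean or Frobenius norm, and $\|x\|=(\mathbb E|x|^2)^{1/2}$.

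**Assumption 1 (Price Dynamics).** Prices are $p=p_0\mathbf 1+AD$. The number $p_0$ and the lower triangular matrix $A$ are fixed, and $z^\top Az>0$ for all $z\ne0$.

Observing $p_{<t}$ is therefore the same as observing $D_{<t}$. The *standard model*, due to Almgren and Chriss (2000) and used by Hossain et al., has $A_{tt}=\alpha+\beta$ and $A_{tu}=\alpha$ for $u<t$, where $\alpha>0$ and $\beta\ge0$. In that model we put $\rho=\beta/(\alpha+\beta)$, and
$$z^\top Az=\tfrac\alpha2(\mathbf 1^\top z)^2+(\beta+\tfrac\alpha2)|z|^2. \tag{1}$$

**Constraints and Realized Utility.** An agent either is unconstrained or must acquire a *target* $V_i$ by a *deadline* $T_i$ and then stop. In both cases we write
$$h_i=V_ie_1+x_i,\qquad x_i\in W_i.$$
An unconstrained agent has $V_i=0$ and $W_i=\mathbb R^T$. Otherwise $W_i=\{z:\mathbf 1^\top z=0,\ z_t=0\text{ for }t>T_i\}$. We take $T$ to be the last step at which some agent can trade. The largest of these nested spaces, denoted $W$, is then $\mathbb R^T$ or $\mathbf 1^\perp$.

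Realized utility is $f_i(h_i)-p^\top h_i$, where
$$f_i(h)=r_i^\top h-\tfrac12h^\top Q_ih.$$
The vector $r_i$ is random and need not be known to the agent. The matrix $Q_i\succeq0$ is fixed. This includes pure cost minimization, reserve prices and quadratic inventory penalties.

**Agent Types.** Agent $i$ receives a private signal vector $\theta_{i,t}$, possibly empty, just before step $t$. Her type $\theta_i$ is the list of these signals. Her target is an affine function of $\theta_{i,1}$.

**Assumption 2 (Prior).** The types $\theta$, the values $r$ and the demand $s$ are jointly Gaussian, and $\operatorname{Cov}(s\mid\theta)\succeq\sigma^2I$ for some $\sigma>0$.

All other correlations are unrestricted. We add the constant 1 as the first coordinate of $\theta_i$. Orthonormalizing in order of arrival and deleting redundant coordinates, we may assume $\mathbb E[\theta_i\theta_i^\top]=I$.

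**Strategies.** Each agent has a private randomization device $\xi_i\sim N(0,I_T)$, independent of everything else. A *strategy* gives $h_{i,t}$ as a Borel function of $(\theta_{i,\le t},p_{<t},\xi_i)$ and respects the agent's constraint. It is *pure* if it ignores $\xi_i$. When one agent deviates, the others apply their strategies to the new prices.

**Definition 1 (Bayesian Nash Equilibrium).** A profile with square-integrable trades is a BNE if no agent can raise her expected utility by any deviation under which her trades are square-integrable and her utility is integrable.

Let $W_i^\tau=\{z\in W_i:z_t=0\text{ for }t<\tau\}$, and define $W^\tau$ likewise. The *date* of a variable is the first step at which the agent can use it, so $D_u$ has date $u+1$. A coefficient matrix is *causal* if the column multiplying each variable of date $\tau$ lies in $W_i^\tau$.

**Definition 2 (Gaussian Strategy).** A strategy is *Gaussian* if
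$$x_i=K_i\theta_i+F_iD+\Sigma_i^{1/2}\xi_i,$$
where $K_i$ and $F_i$ are causal and $\Sigma_i\succeq0$ has range in $W_i$. The last term is the agent's *bluff*.

## 3 Agents with Common Prior

This section states the results and explains the ideas. Complete proofs are in Appendix A.

**Existence of Equilibrium.** Call agent $i$ *exposed* if $W_i\neq W$ and $Q_i$ is not positive definite on $W_i$. Such an agent has less freedom than some rival, and her value function does not limit the size of her round trips.

**Theorem 1.** *Under Assumptions 1 and 2, every instance with at most one exposed agent has a BNE in Gaussian strategies.*

Deviations may be nonlinear and randomized. The equilibrium is also sequentially rational: rivals' deviations are never detected, and each strategy has an optimal continuation after the agent's own deviations.

The proof has three parts. First, against Gaussian rivals, an agent faces the effective impact matrix
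$$G_i=A(I-F_{-i})^{-1},\qquad F_{-i}=\sum_{j\ne i}F_j.$$
Her utility need not be concave in her trades, but it is linear in their second moments. Second, this linearity gives an equilibrium once the second moments are capped. Third, we remove the cap. Summing utilities bounds aggregate demand, but leaves open that agents trade huge offsetting amounts. We exclude this by showing that the matrices $G_i$ without profitable manipulation form a compact set on which the first-order conditions are uniformly invertible.

The hypothesis on exposed agents is needed.

**Proposition 1.** *There is an instance of the standard model with $n=3$, $T=2$ and two exposed agents that has no BNE in Gaussian strategies.*

**When Agents Bluff.** Sufficiently rich private values make bluffing disappear.

**Corollary 1.** *In the setting of Theorem 1, suppose each $r_i=r_i'+\nu_i$, where $\nu_i$ is a nondegenerate centered Gaussian vector that is known to agent $i$ at step 1 and independent of $(r_i',V_i,s,\theta_{-i})$. Then every Gaussian BNE is pure. In particular, a pure affine BNE exists.*

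Without such values, randomization can be forced.

**Theorem 2.** *Consider the standard model with $f_i=0$, deterministic targets with deadline $T$, and no signals. Let $m_t=\operatorname{Cov}(s_t,s_1)/\operatorname{Var}(s_1)$.*

*(a) If*
$$\frac{1-\rho}{1-\rho^{T-1}}\sum_{t=2}^Tm_t>1+\rho+m_2, \tag{2}$$
*then for all sufficiently large $n$ there is no pure BNE, affine or otherwise.*

*(b) Let $n=2$, $T=3$, $\alpha=1$, $\beta=0$ and $V_1=V_2=0$. Let $s_1$, $s_2$ and $s_3-\kappa s_1$ be independent standard normals, with $\kappa>3$. There is no pure BNE. A BNE is given by*
$$h_i=(\zeta_i,\ D_1-2\zeta_i,\ \zeta_i-D_1),\qquad \zeta_i\sim N\big(0,\tfrac{\kappa-3}2\big)\text{ independent}.$$

For stationary demand, (2) holds once the autocorrelations at lags $1,\dots,T-1$ sum to more than $2+3\beta/\alpha$. This threshold is about 23 at the coefficients estimated by Hossain et al. Over a long enough horizon it is exceeded by long-memory order flow (Lillo and Farmer, 2004). It is also exceeded by white noise plus a single constant-rate trader of unknown size.

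The proof first shows that every pure BNE is affine. Competition then makes agents chase a first-step price move. Once an agent's rivals buy more than $1+\rho$ units at step 2 per unit of demand at step 1, she can profit without bound by creating that demand herself. Bluffs restore equilibrium by making the price less informative.

This loss of information is expensive. In (b), the agents earn $\kappa-1$ in total, whereas coordinated agents could earn $\kappa^2/4$.

## 4 Guarantees without a Gaussian Prior

We now use the standard model and drop Assumption 2. Every agent has $f_i=0$ and a target with deadline $T$. Her *cost* is $(p-p_0\mathbf 1)^\top h_i$. Put $V=\sum_iV_i$ and
$$c=\frac{\alpha}{1-\rho^T},\qquad \bar w_t=\frac{(1-\rho)\rho^{T-t}}{1-\rho^T},$$
with $0^0=1$. The weights $\bar w$ are nonnegative and sum to one. The key identity is that, whenever all agents meet their targets,
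$$\bar w^\top(p-p_0\mathbf 1)=c\,(V+\mathbf 1^\top s). \tag{3}$$
So no inference, front-running or bluffing by rivals can change the cost of the schedule $V_i\bar w$.

**Quality of Equilibria.** Call $s$ *unpredictable* if $s_t$ has mean zero given $s_{<t}$ and all agents' signals up to step $t$. Let $\mathrm{OPT}$ be the infimum of expected total cost over square-integrable profiles.

**Theorem 3.** *Let the prior be arbitrary, with $s$ unpredictable and with $s$ and the targets square-integrable. Agents may have further constraints, such as only buying, provided $V_i\bar w$ is feasible. Every BNE has expected total cost at most $\Psi\cdot\mathrm{OPT}$, where*
$$\Psi=\frac{2T}{(1-\rho^T)(T+1+2\beta/\alpha)}<2.$$
*For each $(\alpha,\beta,T)$, no smaller constant holds for all $n$.*

Hossain et al. prove a bound of order $n^2T^2$ for committed buyers. Their hypotheses differ: they allow random impact coefficients and predictable nonnegative $s$.

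**Learning from Prices.** Suppose the game is played for $R$ rounds. In round $k$, agent $i$ holds a probability vector $u^k$ and trades $V_i^ku^k$. She then computes $g^k=V_i^k(p^k-p_0\mathbf 1)$ and lets $u^{k+1}$ be the projection of $u^k-g^k/\sqrt R$ onto the simplex. This is online gradient descent (Zinkevich, 2003), and it needs no estimate of $\alpha$ or $\beta$.

**Corollary 2.** *Against any rivals who meet their targets, the agent's cumulative cost is at most*
$$c\sum_kV_i^k(V^k+\mathbf 1^\top s^k)+\sqrt R+\frac1{2\sqrt R}\sum_k|g^k|^2.$$
*If all agents use this rule on i.i.d. instances as in Theorem 3, with finite fourth moments and with these schedules feasible, the expected total cost per round is at most $\Psi\cdot\mathrm{OPT}+O(R^{-1/2})$.*

Both proofs are in Appendix B.

## 5 Discussion

When agents may watch the price, equilibrium still exists under broad conditions, but it need not be deterministic. Several questions remain.

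- Theorem 1 assumes Gaussian priors, quadratic values, linear equality constraints and known impact. The committed model of Hossain et al. is more general in each respect.
- Theorem 1 covers the market of Moallemi et al. when each agent sees only prices and may bluff. Their formulation asks for pure strategies and lets the trader track the arbitrageur's position after deviations. We do not settle that version.
- We claim neither uniqueness nor efficient computation. Corollary 2 bounds costs and does not give convergence to a BNE.

## Broader Impact Statement

These results concern a stylized market. They show that misleading trades can arise from cost minimization alone, which may matter to those who supervise adaptive trading algorithms. Such trades may be unlawful in real markets. Identity (3) describes a schedule that is immune to them within the model.

## Appendix A: Proofs and Details for Section 3

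### A.1 Best Responses to Gaussian Strategies

Fix Gaussian strategies $\pi_j=(K_j,F_j,\Sigma_j)$ for $j\ne i$, and define
$$y_i=s+e_1\sum_jV_j+\sum_{j\ne i}\big(K_j\theta_j+\Sigma_j^{1/2}\xi_j\big).$$
This vector does not depend on agent $i$'s behavior. If she trades $V_ie_1+x$, then
$$(I-F_{-i})D=x+y_i,\qquad p=p_0\mathbf 1+G_i(x+y_i). \tag{4}$$
Since $F_{-i}$ is strictly lower triangular, $G_i$ is lower triangular with the same diagonal as $A$.

Give $y_{i,u}$ the date $u+1$. Let $\mathcal X_i$ be the space of square-integrable $W_i$-valued random vectors $x$ such that $x_t$ is a function of $(\theta_{i,\le t},y_{i,<t},\xi_i)$. By (4) and induction on $t$, every admissible deviation produces an element of $\mathcal X_i$.

Put
$$\tilde r_i=r_i-V_i(A_{11}I+Q_i)e_1,\qquad S_i=\tfrac12(G_i+G_i^\top+Q_i),\qquad q_i=p_0\mathbf 1+G_iy_i-\tilde r_i.$$
Expanding the utility shows that the expected loss relative to $x=0$ is
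$$J_i(x)=\mathbb E\big[x^\top(p-\tilde r_i)+\tfrac12x^\top Q_ix\big]=\mathbb E\big[x^\top S_ix+q_i^\top x\big].$$

List the entries of $(\theta_i,y_i)$ in order of date, with the constant first, and call the list $v$. Assumption 2 makes $\mathbb E[vv^\top]$ nonsingular. Let $\Gamma$ be its lower triangular Cholesky factor and put $\omega=\Gamma^{-1}v$. Then $\omega_1=1$, and the other entries are independent standard normals. Give $\omega_k$ the date of $v_k$. Define
$$\mathcal K_i=\{(L,X):L\text{ causal},\ X\succeq LL^\top,\ \operatorname{range}X\subseteq W_i\}.$$
This set is closed and convex, and does not depend on $\pi_{-i}$.

**Lemma 1.** *For $x\in\mathcal X_i$, the moments $(L,X)=(\mathbb E[x\omega^\top],\mathbb E[xx^\top])$ lie in $\mathcal K_i$, and*
$$J_i(x)=\langle S_i,X\rangle+\langle\mathbb E[q_i\omega^\top],L\rangle. \tag{5}$$
*The coefficients in (5) are continuous in $\pi_{-i}$. Conversely, each $(L,X)\in\mathcal K_i$ is produced by a Gaussian strategy $\Phi_i(L,X,\pi_{-i})$ that is continuous in its arguments.*

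*Proof.* If $\omega_k$ has date later than $t$, it is centered and independent of $x_t$. Hence $L$ is causal. The matrix $X-LL^\top$ is the second moment of $x-L\omega$, so it is positive semidefinite. Joint Gaussianity gives $\mathbb E[q_i\mid\omega,\xi_i]=\mathbb E[q_i\omega^\top]\omega$, which proves (5). The matrix $G_i$ and the second moments of $(v,q_i)$ are polynomial in $\pi_{-i}$, and Cholesky factorization is continuous.

For the converse, write $L\omega=L\Gamma^{-1}v=\bar K\theta_i+Ny_i$. Since $\Gamma^{-1}$ is lower triangular, $\bar K$ and $N$ are causal. Let $P=(I+N)^{-1}=I-NP$. This matrix is lower triangular and preserves $W_i$, so it preserves each $W_i^\tau$. Define $\Phi_i$ by
$$K_i=P\bar K,\qquad F_i=PN(I-F_{-i}),\qquad \Sigma_i=P(X-LL^\top)P^\top. \tag{6}$$
These are valid parameters and depend continuously on the data. Multiply Definition 2 by $I+N$ and use (4). The result is $x=L\omega+(I+N)\Sigma_i^{1/2}\xi_i$, which has moments $(L,X)$. ∎

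### A.2 A Capped Equilibrium

**Lemma 2.** *For every $M>0$ there are a Gaussian profile and numbers $\epsilon_i\ge0$ such that each $x_i$ minimizes $J_i(x)+\epsilon_i\|x\|^2$ over $\mathcal X_i$. Moreover, $\epsilon_i=0$ whenever $\|x_i\|^2<M$.*

*Proof.* Let $\mathcal K_i^M=\mathcal K_i\cap\{\operatorname{tr}X\le M\}$, a compact convex set. We first find a compact convex set of profiles that the maps $\Phi_i$ preserve.

For $(L,X)\in\mathcal K_i^M$, conditioning on all types and devices gives $\sigma^2|N|^2\le\|L\omega\|^2\le M$. Since $N$ is nilpotent, $|P|$ is bounded as well. Thus $\operatorname{tr}\Sigma_i\le b_0$ in (6), for a constant $b_0$ independent of $\pi_{-i}$.

Choose $b_1,\dots,b_T$ recursively. Suppose each rival has $\operatorname{tr}\Sigma_j\le b_0$, and row $u$ of $(K_j,F_j)$ has norm at most $b_u$ for every $u<t$. Then $\|y_{i,u}\|$ is bounded for $u<t$. Because $\theta_i$ is orthonormal, each row $t'\le t$ of $\bar K$ has norm at most
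$$\sqrt M+\sum_{u<t'}|N_{t'u}|\,\|y_{i,u}\|.$$
Rows $1,\dots,t$ of $N(I-F_{-i})$ involve only rows of $F_{-i}$ before $t$. As $P$ is lower triangular, row $t$ of $(K_i,F_i)$ is bounded by a constant $b_t$ determined by $b_0,\dots,b_{t-1}$, $M$ and the instance.

Let $\mathcal B$ be the set of profiles obeying all these bounds. Define a correspondence from $\mathcal B\times\prod_i\mathcal K_i^M$ to itself as follows. It replaces $\pi_i$ by $\Phi_i(L_i,X_i,\pi_{-i})$, and it replaces $(L_i,X_i)$ by the set of minimizers of (5) over $\mathcal K_i^M$. It has a closed graph and nonempty convex values, so Kakutani's theorem gives a fixed point.

At the fixed point, the moments of $x_i$ minimize (5) over $\mathcal K_i^M$. The point $(0,0)$ satisfies the cap strictly. Convex duality therefore gives a multiplier $\epsilon_i\ge0$, vanishing if the cap is slack, such that these moments minimize (5) plus $\epsilon_i\operatorname{tr}X$ over all of $\mathcal K_i$. Lemma 1 completes the proof. ∎

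The minimizing property has three consequences. The objective is bounded below along constant vectors, its derivative vanishes at $x_i$, and its value there is at most its value at 0. That is,
$$z^\top(G_i+\tfrac12Q_i+\epsilon_iI)z\ge0\quad\text{for all }z\in W_i, \tag{7}$$
$$\mathbb E\big[\delta^\top\big((G_i^\top+Q_i+2\epsilon_iI)x_i+p-\tilde r_i\big)\big]=0\quad\text{for all }\delta\in\mathcal X_i, \tag{8}$$
$$\mathbb E\big[x_i^\top(p-\tilde r_i)+x_i^\top(\tfrac12Q_i+\epsilon_iI)x_i\big]\le0. \tag{9}$$
By Lemma 1, these also hold with $\epsilon_i=0$ at every Gaussian BNE.

### A.3 Impact Matrices That Cannot Be Manipulated

Let $w=A^{-\top}\mathbf 1$. If $W=\mathbf 1^\perp$, then $F_j^\top\mathbf 1=0$ for every $j$, and so
$$G_i^\top w=(I-F_{-i}^\top)^{-1}\mathbf 1=\mathbf 1. \tag{10}$$
Write $\Pi_\tau$ for the orthogonal projection onto $W^\tau$.

**Lemma 3.** *Fix $Q\succeq0$. Let $\mathcal M$ be the set of pairs $(G,\epsilon)$ with $\epsilon\in[0,1]$ such that:*

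- *$G$ is lower triangular with the same diagonal as $A$;*
- *$z^\top(G+\frac12Q+\epsilon I)z\ge0$ for all $z\in W$;*
- *$G^\top w=\mathbf 1$, in the case $W=\mathbf 1^\perp$.*

*Then $\mathcal M$ is compact. Moreover, there is a constant $C$ such that*
$$|z|\le C\,|\Pi_\tau(G^\top+Q+2\epsilon I)z|$$
*for all $(G,\epsilon)\in\mathcal M$, all $\tau$ and all $z\in W^\tau$.*

*Proof.* For $\tau\le T$, let $w^\tau$ be $w$ with its coordinates before $\tau$ set to zero. Since $A^\top$ is upper triangular, $(A^\top w^\tau)_t=1$ for $t\ge\tau$. Hence $w^\tau\ne0$ and
$$\mathbf 1^\top w^\tau=(w^\tau)^\top A^\top w^\tau>0. \tag{11}$$

*Compactness.* The set is closed. If it is unbounded, some sequence of matrices $G/|G|$ converges to a nonzero strictly lower triangular matrix $U$. The matrix $Y=U+U^\top$ has zero diagonal and is positive semidefinite on $W$. If $W=\mathbb R^T$, this forces $U=0$, a contradiction.

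If $W=\mathbf 1^\perp$, we also have $U^\top w=0$. We show that the columns of $U$ vanish, from last to first. Column $T$ is zero. Suppose all columns after $u$ are zero, and take $t,t'>u$. The form $Y$ vanishes at $e_t-e_{t'}\in W$. Semidefiniteness on $W$ then gives
$$0=(e_u-e_t)^\top Y(e_t-e_{t'})=U_{tu}-U_{t'u}.$$
So the entries of column $u$ below the diagonal have a common value $d$. Now $0=(U^\top w)_u=d\,\mathbf 1^\top w^{u+1}$, and (11) gives $d=0$. Thus $U=0$, again a contradiction.

*Invertibility.* By compactness it suffices to prove injectivity for each pair. Suppose $z\in W^\tau$ and $\Pi_\tau(G^\top+Q+2\epsilon I)z=0$. Then
$$0=z^\top(G+\tfrac12Q+\epsilon I)z+z^\top(\tfrac12Q+\epsilon I)z.$$
Both terms are nonnegative. Hence $(Q+2\epsilon I)z=0$ and $\Pi_\tau G^\top z=0$.

The block of $G^\top$ on coordinates $\tau,\dots,T$ is invertible. If $W=\mathbb R^T$, it follows that $z=0$. If $W=\mathbf 1^\perp$, the coordinates $t\ge\tau$ of $G^\top z$ equal a common number $\lambda$. Since $G^\top w=\mathbf 1$, we get $z=\lambda w^\tau$. Finally, $\mathbf 1^\top z=0$ and (11) give $\lambda=0$. ∎

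### A.4 Proof of Theorem 1

Take the profile of Lemma 2 and let $\chi=\max_i\|x_i\|$. Constants $C$ below depend only on the instance, and not on $M$ or the multipliers.

Put $\bar x=\sum_ix_i$, so that $p=p_0\mathbf 1+A(s+e_1\sum_jV_j)+A\bar x$. Summing (9) and applying Cauchy–Schwarz gives
$$\mathbb E[\bar x^\top A\bar x]+\sum_i\mathbb E\big[x_i^\top(\tfrac12Q_i+\epsilon_iI)x_i\big]\le C\chi. \tag{12}$$
Therefore $\|\bar x\|+\|p\|\le C(1+\sqrt\chi)$. We prove the same bound for each $\|x_i\|$.

*Case 1: $Q_i$ is positive definite on $W_i$, or $\epsilon_i>1$.* The bound follows directly from (12).

*Case 2: $W_i=W$ and $\epsilon_i\le1$.* By (7) and (10), Lemma 3 applies to $(G_i,\epsilon_i)$ with $Q=Q_i$. Let $(\phi_k)$ be the orthonormal family formed by the entries of $\omega$ and $\xi_i$. Let $\tau_k$ be their dates, where the entries of $\xi_i$ have date 1. By the proof of Lemma 1, $x_i=\sum_k\phi_kz_k$ with $z_k\in W^{\tau_k}$. Taking $\delta=\phi_kz$ in (8), for $z\in W^{\tau_k}$, gives
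$$\Pi_{\tau_k}(G_i^\top+Q_i+2\epsilon_iI)z_k=-\Pi_{\tau_k}\mathbb E[\phi_k(p-\tilde r_i)].$$
By Lemma 3 and Bessel's inequality, $\|x_i\|\le C\|p-\tilde r_i\|\le C(1+\sqrt\chi)$.

*Case 3: neither applies.* Then $i$ is exposed, so every other agent falls under Case 1 or Case 2. The bound follows from $x_i=\bar x-\sum_{j\ne i}x_j$.

We have shown $\chi\le C(1+\sqrt\chi)$, so $\chi$ is bounded independently of $M$. For large $M$ no cap binds, and every $\epsilon_i$ is zero. Each $x_i$ then minimizes $J_i$ over $\mathcal X_i$, so the profile is a BNE. ∎

*Sequential rationality.* Conditional on types and devices, every price history has positive density. An agent's beliefs are the conditional law given $(\theta_{i,\le t},y_{i,<t})$, whatever she has traded. Suppose her trades before step $t$ differ from the process $x_i$ by $\Delta_{<t}$. By (8), the conditional loss from a feasible completion $x_i+\Delta$ is the conditional mean of $\Delta^\top S_i\Delta$, plus a term independent of the completion. By (7), this quadratic is convex and bounded below on the completions. It therefore has a minimizer that is linear in $\Delta_{<t}$, and this is an optimal continuation.

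### A.5 Proof of Proposition 1

Let $\alpha=1$, $\beta=0$ and $p_0=0$. Let $s_1,s_2$ be independent standard normals, with no signals. Agents 1 and 2 have $f_i=0$ and deterministic targets $V_1\ne V_2$ with deadline 2. Agent 3 is unconstrained, with $Q_3=0$ and $r_3=5s_1\mathbf 1$.

In a Gaussian BNE, causality forces $F_1=F_2=0$ and $F_3=g\,e_2e_1^\top$ for some $g$. For $i\in\{1,2\}$, write $x_i=k_iz$ with $z=e_1-e_2$. Then $z^\top G_iz=1-g$, so (7) gives $g\le1$. Taking $\delta=z$ in (8) gives
$$(1-g)\mathbb E[k_i]+\mathbb E[p_1-p_2]+V_i=0.$$
Since $V_1\ne V_2$, we must have $g<1$.

The variable $k_i$ depends only on $\xi_i$. So $J_i$ equals $(1-g)\mathbb E[k_i^2]$ plus a multiple of $\mathbb E[k_i]$, and the optimal $k_i$ is deterministic. Agent 3 can then recover $s_1$ from $D_1$ and her own trade. Her first-order condition at step 2 is
$$2x_{3,2}=4s_1-x_{3,1}-V_1-V_2.$$
Given $\xi_3$, this has slope 2 in $D_1$. Thus $g=2$, a contradiction. ∎

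### A.6 Proof of Corollary 1

At a Gaussian BNE, $S_i$ is positive semidefinite on $W_i$. Suppose $z^\top S_iz=0$ for some nonzero $z\in W_i$. The process $x=\lambda(z^\top\nu_i)z$ lies in $\mathcal X_i$ and has $J_i(x)=-\lambda\operatorname{Var}(z^\top\nu_i)$. This is unbounded below, a contradiction.

So $S_i$ is positive definite on $W_i$, and any minimizer of (5) has $X=LL^\top$. Then $x_i$ does not depend on $\xi_i$. By (4), the coefficient of $\xi_i$ in $x_i$ is $(I-F_i(I-F_{-i})^{-1})^{-1}\Sigma_i^{1/2}$. Hence $\Sigma_i=0$. ∎

### A.7 Proof of Theorem 2

Suppose a pure BNE exists. Under any pure profile, $D_t$ equals $s_t$ plus a function of $s_{<t}$. Thus $D_{<t}$ and $s_{<t}$ determine each other, and the law of $D$ is equivalent to Lebesgue measure. We use only pure deviations, so null sets of histories can be ignored.

**Step 1: the equilibrium is affine.** We prove by downward induction on $t$ that
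$$h_{i,\ge t}=a_i(D_{<t})+F\,D_{\ge t}, \tag{13}$$
where $F$ is a constant, strictly lower triangular matrix with zero column sums, common to all agents. Both $F$ and the square-integrable functions $a_i$ depend on $t$. For $t=T$, take $F=0$.

Assume (13), and restrict all vectors and matrices to coordinates $t,\dots,T$. Put $G=A(I-(n-1)F)^{-1}$. Agent $i$ can add $\delta z$ to her equilibrium trade process, for any $z\in W^t$ and any bounded scalar function $\delta$ of $D_{<t}$. As in (4), prices change by $\delta Gz$. Her expected cost changes by
$$\mathbb E\big[\delta z^\top(G^\top h_i+p)+\delta^2z^\top Gz\big].$$
Let bars denote conditional means given $D_{<t}$. Demand before $t$ shifts all remaining prices equally, so optimality gives
$$z^\top Gz\ge0\text{ on }W^t,\qquad \Pi_t\Big(G^\top\bar h_i+A\Big(\sum_j\bar h_j+\bar s\Big)\Big)=0. \tag{14}$$
In addition, $\mathbf 1^\top\bar h_i$ equals agent $i$'s outstanding target. As in (10), $G$ meets the conditions of Lemma 3 on this shorter horizon, with $Q=0$ and $\epsilon=0$.

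These equations form a square linear system for $(\bar h_i)_i$, and it is nonsingular. Indeed, let $z_i\in W^t$ solve the homogeneous system and put $Z=\sum_iz_i$. Multiplying by $z_i^\top$ and summing gives $\sum_iz_i^\top Gz_i+Z^\top AZ=0$, so $Z=0$. Then $\Pi_tG^\top z_i=0$, and Lemma 3 gives $z_i=0$.

Now let $t\ge2$. The outstanding targets are functions of $D_{<t-1}$. By Gaussianity, $\bar s$ equals $\mu D_{t-1}$ plus a function of $D_{<t-1}$, for a constant vector $\mu$. Hence each $\bar h_i$ is affine in $D_{t-1}$ with a constant slope. By uniqueness and symmetry the slopes all equal $Z/n$, where $Z\in W^t$ solves
$$\Pi_t\big((A+G^\top/n)Z+A\mu\big)=0. \tag{15}$$
It follows that $a_i=\bar h_i-F(\sum_j\bar h_j+\bar s)$ has slope $Z/n-F(Z+\mu)$ in $D_{t-1}$. This vector is common to all agents and sums to zero, which proves (13) for $t-1$. Its first entry is $Z_t/n$.

**Step 2: the reaction is bounded.** Let $Z$ be the solution of (15) at $t=2$, where $\mu=m=(m_2,\dots,m_T)$. The matrix $G$ at $t=1$ has
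$$G_{11}=G_{22}=\alpha+\beta,\qquad G_{21}=\alpha+(\alpha+\beta)\tfrac{n-1}nZ_2.$$
The inequality in (14), applied to $e_1-e_2$, gives
$$\tfrac{n-1}nZ_2\le1+\rho. \tag{16}$$

**Step 3: proof of (a).** By Lemma 3, the matrix $G$ at $t=2$ lies in a compact set independent of $n$. Also, $\Pi_2A$ is invertible on $W^2$. So (15) gives $Z=Z^\infty+O(1/n)$, where $Z^\infty\in W^2$ and $A(Z^\infty+m)$ is a constant vector.

Put $d=Z^\infty+m$. Subtracting consecutive rows of $Ad$ gives $d_{t+1}=\rho d_t$. Moreover $\sum_{t\ge2}d_t=\sum_{t\ge2}m_t$. Therefore
$$Z_2^\infty=\frac{1-\rho}{1-\rho^{T-1}}\sum_{t=2}^Tm_t-m_2.$$
By (2) this exceeds $1+\rho$, which contradicts (16) for large $n$.

**Step 4: proof of (b).** At $t=2$, zero column sums force $F=0$, so $G=A$. With $m=(0,\kappa)$, equation (15) gives $Z_2=2\kappa/3$. This contradicts (16) when $\kappa>3$.

To verify the stated profile, let agent $j$ follow it. Let $\ell_1,\ell_2$ be agent $i$'s holdings after steps 1 and 2 under any admissible strategy. Then
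$$D_2=\ell_2+s_1-\zeta_j+s_2,\qquad D_3=s_3-s_1-\ell_1-\ell_2.$$
Her profit is
$$\ell_1D_2+\ell_2D_3=\ell_1(s_1-\zeta_j+s_2)+\ell_2(s_3-s_1-\ell_2).$$
The first term has mean zero. Before step 2 she learns $y=s_1+\zeta_j$, which has variance $(\kappa-1)/2$ and satisfies $\mathbb E[s_3-s_1\mid y]=2y$. Her expected profit is therefore $\mathbb E[2y\ell_2-\ell_2^2]$. It is maximized by $\ell_2=y$, whatever $\ell_1$ is. The stated strategy has $\ell_2=D_1-\zeta_i=y$, so it is optimal and earns $(\kappa-1)/2$. ∎

For comparison, the aggregate schedule $(0,\kappa s_1/2,-\kappa s_1/2)$ earns $\kappa^2/4$.

## Appendix B: Proofs and Details for Section 4

A geometric sum gives $(\alpha+\beta)\bar w_t+\alpha\sum_{u>t}\bar w_u=c$ for every $t$. Thus $A^\top\bar w=c\mathbf 1$, and $\bar w^\top AD=c\,\mathbf 1^\top D$. This is (3).

### B.1 Proof of Theorem 3

*Upper bound.* By (3), deviating to $V_i\bar w$ costs exactly $cV_i(V+\mathbf 1^\top s)$. This is integrable, with mean $c\,\mathbb E[V_iV]$. Summing the equilibrium inequalities bounds the expected total cost by $c\,\mathbb E[V^2]$.

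For any square-integrable profile, put $H=\sum_ih_i$. Then
$$H^\top As=\sum_ts_t\Big(\beta H_t+\alpha\Big(V-\sum_{u<t}H_u\Big)\Big).$$
The coefficient of $s_t$ is determined by $s_{<t}$, the signals up to step $t$ and the devices. So this sum has mean zero, and the expected total cost is $\mathbb E[H^\top AH]$. By (1) and $|H|^2\ge V^2/T$,
$$\mathrm{OPT}\ge\frac{\alpha(T+1)+2\beta}{2T}\,\mathbb E[V^2]=\frac c\Psi\,\mathbb E[V^2]. \tag{17}$$
This proves the upper bound.

For $\beta>0$, Bernoulli's inequality gives $\rho^{-T}\ge1+T\alpha/\beta$, so $1-\rho^T\ge T/(T+\beta/\alpha)$. The latter inequality also holds for $\beta=0$. Hence $\Psi<2$.

*Tightness.* Take $V_i=1/n$ and i.i.d. standard normal $s_t$. The uniform schedule attains (17). Let each agent trade $H/n$ regardless of prices, where $\mathbf 1^\top H=1$ and
$$\frac{H_{t+1}}{H_t}=\frac{\alpha+(n+1)\beta}{n\alpha+(n+1)\beta}.$$
Subtracting consecutive rows shows that $(A+A^\top/n)H$ is a constant vector.

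As above, the exogenous term has mean zero under any adaptive deviation $h$. The deviation therefore has expected cost $\mathbb E[h^\top Ah+\frac{n-1}nh^\top AH]$. The integrand is convex, and its gradient at $H/n$ is $(A+A^\top/n)H$. So $H/n$ minimizes it subject to $\mathbf 1^\top h=1/n$, and the profile is a BNE. All of its trades are purchases.

As $n\to\infty$, $H_t\to(1-\rho)\rho^{t-1}/(1-\rho^T)$ and $AH\to c\mathbf 1$. The total cost tends to $c=\Psi\cdot\mathrm{OPT}$. ∎

### B.2 Proof of Corollary 2

Let $\eta=R^{-1/2}$. Since projection is nonexpansive,
$$\langle g^k,u^k-\bar w\rangle\le\frac{|u^k-\bar w|^2-|u^{k+1}-\bar w|^2}{2\eta}+\frac\eta2|g^k|^2.$$
This holds on every sample path, even though $g^k$ depends on $u^k$. The agent's cost in round $k$ is $\langle g^k,u^k\rangle$, and (3) gives $\langle g^k,\bar w\rangle=cV_i^k(V^k+\mathbf 1^\top s^k)$. Summing over $k$ and using $|u^1-\bar w|^2\le2$ proves the first claim.

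If all agents use the rule, finite fourth moments bound $\mathbb E|g^k|^2$ uniformly in $k$ and $R$. Taking expectations, summing over agents and applying (17) proves the second claim. ∎
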